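\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}

\title[Recurrence of the restless fractional queue]{A short proof of recurrence for the restless time-fractional multiclass queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queues, multiclass queue, fractional Poisson process, recurrence}
\subjclass[2020]{Primary 60K25. Secondary 60K05, 60F17}

\begin{document}

\begin{abstract}
We consider a priority queue whose arrivals and service completions are independent fractional Poisson processes of indices $\alpha$ and $\beta$. Georgiou, Scalas and Vysotsky proved that for $\alpha=\beta<1$, whatever the rates, this queue almost surely empties infinitely often and is also unbounded.

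We give a proof that uses only the tail of the Mittag-Leffler law, Markov's inequality, the Borel--Cantelli lemmas and the law of large numbers. The same argument gives the first conclusion for $\alpha<\beta$ and the second for $\alpha>\beta$. For $\alpha=\beta=1$ the first conclusion needs the usual condition on the rates. Brief derivations of the thinning identity and of the first-order scaling limits are also included.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and preliminaries}

Whether a classical queue keeps returning to zero is decided by comparing the mean service time with the mean inter-arrival time. When both means are infinite this comparison is unavailable, and a single long wait can outweigh the whole history of the system.

A tractable example is obtained from the M/M/1 queue by replacing its two Poisson processes with fractional Poisson processes (FPPs). The arrivals have index $\alpha$ and scale $\lambda$, and the service completions have index $\beta$ and scale $\mu$. The model is due to Butt, Georgiou and Scalas \cite{BGS}. It is called \emph{restless} in \cite{AC} because the service process runs even when nobody is waiting.

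In the critical case $\alpha=\beta<1$, the results of \cite{BGS} are that the queue empties infinitely often if $\lambda\le\mu$, and is unbounded with positive probability if $\lambda\ge\mu$. Georgiou, Scalas and Vysotsky \cite[Theorem 2.12]{GSV} added priority classes and showed that both events have probability one for all $\lambda$ and $\mu$.

Their proof, the only one we know of, writes the FPPs as time-changed Poisson processes and reduces the question to a difference of inverse stable subordinators. It then applies the oscillation theorem for strictly stable random walks. Two nested sequences of random indices and the strong Markov property turn these oscillations into oscillations of the inverses. The return to the queue uses a thinning theorem and a lemma of \cite{BGS} on the reflection map.

\subsection{Contributions and quick summary of results}
The purpose of this note is a proof of that theorem (Theorem \ref{thm:rec} below) which needs none of these tools. It has two steps.

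First, for every constant $M$, some inter-event time of the first process, say the $n$-th, exceeds $(Mn)^{1/\alpha}$. The reason is that the harmonic series diverges. Second, the other process is independent of this time, so by Markov's inequality it is likely to have far more than $n$ events in a period of that length. A long gap between arrivals therefore drains the queue, and a long gap between services fills it.

The same argument covers unequal indices, and it shows for $\alpha\ge\beta$ that all the classes become large simultaneously. For completeness we also derive the thinning identity, the law of large numbers and the queue scaling limits \cite[Theorems 2.1, 2.6, 2.9]{GSV}. These are not used in the proof of recurrence. We do not revisit the central limit theorems of \cite{GSV}.

The dominance of a single large term in sums with infinite mean is classical; see Kesten \cite{Kesten} and Erickson \cite{Erickson}. Erickson's test for the oscillation of a random walk compares one tail with the truncated mean of the other, and our Lemma \ref{lem:gap} rests on the same comparison. Related results appear in \cite{ATZ} for ratios of occupation times and in \cite{CLLO} for persistent random walks. Each of our two steps is a textbook device. What we add is the observation that, for two independent processes, they settle the problem directly, with no appeal to that theory. In the scaling limits, the use of self-similarity is borrowed from the proof of \cite[Theorem 2.7]{GSV}, and the use of the reflection map follows \cite{BGS}.

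\smallskip
{\bf Structure of the article:} The rest of this section fixes the notation, and Section \ref{sec:results} contains the statements. Sections \ref{sec:arr} and \ref{sec:scal} treat thinning and scaling. The main proof is in Section \ref{sec:rec}, which depends only on Sections \ref{sec:fpp} and \ref{sec:model}.

\subsection{Fractional Poisson process}\label{sec:fpp}
Given i.i.d.\ inter-event times $X_1,X_2,\ldots$ in $(0,\infty)$, the associated renewal process is
\[
t\mapsto\max\{n\ge0: X_1+\dots+X_n\le t\}.
\]
Almost surely (a.s.), it is finite at all times and tends to infinity. It is an ${\rm FPP}(\alpha,\lambda)$, for $\alpha\in(0,1]$ and $\lambda>0$, if
\[
\P(X_1>x)=E_\alpha(-\lambda^\alpha x^\alpha),\qquad\text{where } E_\alpha(z)=\sum_{\ell\ge0}\frac{z^\ell}{\Gamma(1+\alpha\ell)}.
\]
For $\alpha=1$ this tail is $e^{-\lambda x}$. For $\alpha<1$ it is asymptotic to $(\lambda x)^{-\alpha}/\Gamma(1-\alpha)$ as $x\to\infty$; see \cite{GKMR}. Hence, for $\theta\in(0,1)$, there are constants $c,C\in(0,\infty)$ such that
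\begin{align}
\P(X_1>x)&\ge c\,x^{-\theta}\quad\text{for all }x\ge1,&&\text{if }\alpha=\theta,\label{eq:lower}\\
\P(X_1>x)&\le Cx^{-\theta}\quad\text{for all }x>0,&&\text{if }\alpha\ge\theta.\label{eq:upper}
\end{align}

\subsection{Time change}\label{sec:tc}
The following facts are needed only for thinning and scaling. Let $Y_\alpha$ be the inverse of the subordinator with Laplace exponent $s^\alpha$, so that $Y_1(t)=t$. It is continuous and non-decreasing, it starts at $0$, and for each $u>0$,
\begin{equation}\label{eq:ss}
Y_\alpha(u\,\cdot)\stackrel{d}{=}u^\alpha Y_\alpha(\cdot).
\end{equation}
If $\Pi$ is an independent Poisson process of rate $\lambda^\alpha$, then $\Pi\circ Y_\alpha$ is an ${\rm FPP}(\alpha,\lambda)$; see \cite{MNV}.

\subsection{The multiclass queueing model}\label{sec:model}
Let $N\sim{\rm FPP}(\alpha,\lambda)$ and $D\sim{\rm FPP}(\beta,\mu)$ be independent. Their jump times have continuous laws, so a.s.\ they never jump together. The system starts empty, and one customer arrives at each jump of $N$. Customers carry i.i.d.\ class labels, independent of $(N,D)$, with label $i\in\{1,\ldots,K\}$ having probability $p_i>0$. A jump of $D$ removes the longest-waiting customer among those with the smallest label present. If the system is empty, the jump is \emph{wasted}.

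Let $S_i(n)$ count the labels equal to $i$ among the first $n$, and put ${\bf S}=(S_1,\ldots,S_K)$. The vector of class arrivals is then ${\bf N}={\bf S}\circ N$. We write $Q_i(t)$ for the number of class $i$ customers present at time $t$, and set
\[
Q_{\le i}=Q_1+\dots+Q_i,\qquad Q=Q_{\le K},\qquad P_i=p_1+\dots+p_i,\qquad {\bf p}=(p_1,\ldots,p_K).
\]

Let $W(t)$ be the number of wasted jumps in $[0,t]$. The number of customers removed by time $t$ is $D(t)-W(t)$, and it is at most $\min\{N(t),D(t)\}$. Therefore
\begin{equation}\label{eq:count}
W(t)\ge D(t)-N(t),\qquad Q_i(t)\ge S_i(N(t))-D(t).
\end{equation}

\section{Results}\label{sec:results}

The parameters $\alpha,\beta\in(0,1]$, $\lambda,\mu>0$ and ${\bf p}$ are arbitrary unless restricted in a statement. Weak convergence of processes on $[0,\infty)$ refers to the Skorokhod topology $J_1$.

\subsection{The thinned FPP}

\begin{theorem}[{\cite[Theorems 2.1 and 2.6]{GSV}}]\label{thm:arr}
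Let ${\bf Z}$ be a vector of independent Poisson processes of rates $p_1\lambda^\alpha,\ldots,p_K\lambda^\alpha$, independent of $Y_\alpha$. Then ${\bf N}\stackrel{d}{=}{\bf Z}\circ Y_\alpha$, and
\[
u^{-\alpha}{\bf N}(u\,\cdot)\stackrel{d}{\longrightarrow}\lambda^\alpha{\bf p}\,Y_\alpha,\qquad u\to\infty.
\]
\end{theorem}

\subsection{The multiclass queue: Scaling limits and recurrence}
For a c\`adl\`ag function $f$ with $f(0)=0$, let $\Phi(f)(t)=f(t)-\inf_{s\le t}f(s)$. The next statement is \cite[Theorem 2.9]{GSV} in joint form.

\begin{theorem}[Scaling limits]\label{thm:scal}
Let $Y_\alpha$ and $\widetilde Y_\beta$ be independent inverse stable subordinators. Put $\gamma=\max\{\alpha,\beta\}$, $R_0=0$ and
\[
R_i=\Phi\big({\bf 1}_{\{\alpha=\gamma\}}\lambda^\alpha P_iY_\alpha-{\bf 1}_{\{\beta=\gamma\}}\mu^\beta\widetilde Y_\beta\big),\qquad 1\le i\le K.
\]
Then, as $u\to\infty$,
\[
u^{-\gamma}\big(Q_{\le i}(u\,\cdot),\,Q_i(u\,\cdot)\big)_{1\le i\le K}\stackrel{d}{\longrightarrow}\big(R_i,\,R_i-R_{i-1}\big)_{1\le i\le K}.
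\]
Here $R_i=\lambda^\alpha P_iY_\alpha$ if $\alpha>\beta$, and $R_i=0$ if $\alpha<\beta$.
\end{theorem}

We now come to the main statement. The critical case is $\alpha=\beta$, where both parts apply.

\begin{theorem}[Recurrence and transience]\label{thm:rec}
Suppose that $(\alpha,\beta)\ne(1,1)$.
\begin{enumerate}
\item If $\alpha\le\beta$, then a.s.\ the queue empties infinitely often.
\item If $\alpha\ge\beta$, then a.s.\ $\varlimsup_{t\to\infty}\min_{i\le K}Q_i(t)=\infty$. In particular, $\varlimsup_{t\to\infty}Q_{\le i}(t)=\infty$ a.s.\ for every $i$.
\end{enumerate}
If $\alpha=\beta=1$, then the conclusion of {\rm(2)} still holds, and that of {\rm(1)} holds if and only if $\lambda\le\mu$.
\end{theorem}

\begin{remark}
The standing assumptions of \cite{GSV} allow $\alpha=\beta=1$ with $\lambda>\mu$ in their Theorem 2.12. This is an overloaded M/M/1 queue, for which (1) is false. The proof there tacitly takes $\alpha<1$, since its stable random walk is deterministic when $\alpha=1$. With this one necessary exception, Theorem \ref{thm:rec} contains \cite[Theorems 2.12 and 2.14]{GSV}.
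\end{remark}

\section{Proofs for the arrival process}\label{sec:arr}

\begin{proof}[Proof of Theorem \ref{thm:arr}]
By Section \ref{sec:tc} we may take $N=\Pi\circ Y_\alpha$ with ${\bf S},\Pi,Y_\alpha$ independent. Then ${\bf N}={\bf Z}\circ Y_\alpha$, where ${\bf Z}={\bf S}\circ\Pi$. The colouring theorem \cite[Section 5.1]{Kingman} states that i.i.d.\ labels with probabilities $p_i$ split a Poisson process of rate $r$ into independent Poisson processes of rates $p_ir$. So ${\bf Z}$ has the required law.

By the strong law of large numbers, a.s.\ for each $\varepsilon>0$ there is a finite $C_\varepsilon$ with $|{\bf Z}(s)-\lambda^\alpha{\bf p}s|\le C_\varepsilon+\varepsilon s$ for all $s\ge0$. Thus
\begin{equation}\label{eq:lln}
\sup_{t\le T}\big|u^{-\alpha}{\bf Z}(u^\alpha Y_\alpha(t))-\lambda^\alpha{\bf p}\,Y_\alpha(t)\big|\le C_\varepsilon u^{-\alpha}+\varepsilon Y_\alpha(T).
\end{equation}
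It follows that $u^{-\alpha}{\bf Z}(u^\alpha Y_\alpha)\to\lambda^\alpha{\bf p}Y_\alpha$ a.s., locally uniformly and hence in $J_1$. By \eqref{eq:ss}, the process $u^{-\alpha}{\bf Z}(u^\alpha Y_\alpha)$ has the law of $u^{-\alpha}{\bf N}(u\,\cdot)$.
\end{proof}

\section{Proofs for the queueing system}

\subsection{Scaling limits for queue lengths}\label{sec:scal}

\begin{proof}[Proof of Theorem \ref{thm:scal}]
Take also $D=\widetilde\Pi\circ\widetilde Y_\beta$, where $\widetilde\Pi$ is a Poisson process of rate $\mu^\beta$ and ${\bf Z},Y_\alpha,\widetilde\Pi,\widetilde Y_\beta$ are independent. By \eqref{eq:ss},
\[
u^{-\gamma}\big({\bf N}(u\,\cdot),D(u\,\cdot)\big)\stackrel{d}{=}u^{-\gamma}\big({\bf Z}(u^\alpha Y_\alpha),\widetilde\Pi(u^\beta\widetilde Y_\beta)\big).
\]
By \eqref{eq:lln} and its analogue for $\widetilde\Pi$, the right side converges a.s., locally uniformly, to $({\bf 1}_{\{\alpha=\gamma\}}\lambda^\alpha{\bf p}Y_\alpha,\,{\bf 1}_{\{\beta=\gamma\}}\mu^\beta\widetilde Y_\beta)$.

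Next, $Q_{\le i}=\Phi(\sum_{j\le i}S_j\circ N-D)$. Indeed, each side starts at $0$, gains $1$ at every arrival with label at most $i$, and loses $1$ at every jump of $D$ that finds it positive. The map $\Phi$ commutes with scaling of time and space, and it is $2$-Lipschitz for the uniform norm on each $[0,T]$. Applying it and taking differences in $i$ therefore preserves locally uniform convergence, which gives the limit. Finally, $\Phi(f)=f$ for non-decreasing $f$, and $\Phi(f)=0$ for non-increasing $f$.
\end{proof}

\subsection{Recurrence and transience}\label{sec:rec}

\begin{lemma}\label{lem:gap}
Let $\theta\in(0,1)$, and let $A$ and $B$ be independent renewal processes with inter-event times $(\xi_n)$ and $(\eta_n)$. Assume that for some $c,C\in(0,\infty)$,
\[
\P(\xi_1>x)\ge c\,x^{-\theta}\quad(x\ge1),\qquad \P(\eta_1>x)\le Cx^{-\theta}\quad(x>0).
\]
Then there are random times $t_k\to\infty$ such that $A(t_k)/B(t_k)\to0$ a.s.
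\end{lemma}

\begin{proof}
Fix $k\in\N$. The events $\{\xi_n^\theta>k^3n\}$, $n\in\N$, are independent and have probabilities at least $c/(k^3n)$. By the second Borel--Cantelli lemma, one of them occurs a.s. Let $n_k$ be the first such index, and put $t_k=\xi_{n_k}$. Then
\[
t_k^\theta>k^3n_k\qquad\text{and}\qquad A(t_k)\le A(\xi_1+\dots+\xi_{n_k})=n_k.
\]
In particular, $t_k\to\infty$.

For $x>0$ and $m\in\N$, the event $B(x)<m$ forces $\sum_{j\le m}\min\{\eta_j,x\}\ge x$. So Markov's inequality gives
\[
\P(B(x)<m)\le\frac mx\int_0^x\P(\eta_1>y)\,dy\le\frac{C}{1-\theta}\cdot\frac{m}{x^\theta}.
\]
The pair $(n_k,t_k)$ is independent of $B$. Conditioning on it, we get
\[
\P\big(B(t_k)<kn_k\big)\le\frac{C}{(1-\theta)k^2}.
\]
By the first Borel--Cantelli lemma, a.s.\ $B(t_k)\ge kn_k\ge kA(t_k)$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Suppose first that $(\alpha,\beta)\neq(1,1)$, so that $\theta=\min\{\alpha,\beta\}<1$.

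(1) If $\alpha\le\beta$, then by \eqref{eq:lower} and \eqref{eq:upper} the lemma applies to $(A,B)=(N,D)$. Since $D(t_k)\to\infty$, \eqref{eq:count} gives
\[
W(t_k)\ge D(t_k)-N(t_k)\longrightarrow\infty\quad\text{a.s.}
\]
Thus infinitely many jumps of $D$ find the queue empty. As arrivals never cease, it refills and empties infinitely often.

(2) If $\alpha\ge\beta$, the lemma applies to $(A,B)=(D,N)$. Since $N(t_k)\to\infty$, \eqref{eq:count} and the strong law of large numbers for the labels give
\[
\frac{Q_i(t_k)}{N(t_k)}\ge\frac{S_i(N(t_k))}{N(t_k)}-\frac{D(t_k)}{N(t_k)}\longrightarrow p_i>0\quad\text{a.s.}
\]
Hence $Q_i(t_k)\to\infty$ for all $i$ simultaneously.

There remains the classical case $\alpha=\beta=1$, where $N$ and $D$ are Poisson. For each $m$, consider the events that $(n,n+1]$ contains no jump of $D$ and at least $m$ arrivals of every class. They are independent with a common positive probability, so infinitely many occur a.s., which gives (2). Observed at its jumps, $N-D$ is a simple random walk that steps up with probability $\lambda/(\lambda+\mu)$. If $\lambda\le\mu$, it is a.s.\ unbounded below, and (1) follows from \eqref{eq:count} as before. If $\lambda>\mu$, then $Q\ge N-D\to\infty$ a.s., so (1) fails.
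\end{proof}

\begin{remark}
For $\alpha=\beta<1$ the Mittag-Leffler law entered only through \eqref{eq:lower} and \eqref{eq:upper}. Both conclusions therefore hold whenever $N$ and $D$ are independent renewal processes with continuous inter-event laws whose tails lie, for large $x$, between two positive multiples of $x^{-\theta}$, with a common $\theta\in(0,1)$.
\end{remark}

\end{document}
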